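# Consistent Query Answering on Tree Decompositions: Faster Algorithms and a Width Trichotomy for Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hankala, Hannula, Mahmood and Meier count the repairs satisfying a query in time $O^*(9^k)$, given a tree decomposition of the solution-conflict hypergraph with bags of size $k$. We lower this to $O^*(3^k)$, and to $O^*(2^k)$ for functional dependencies (FDs) whose left-hand sides form a chain. Both bases are optimal under the primal pathwidth SETH.

Our main result allows bags of unbounded size. We measure a bag by its largest consistent subset, or by its largest consistent subset that falsifies the query. For each measure, assuming $\mathrm P\ne\mathrm{NP}$, we determine exactly the FD sets for which bounded width makes every fixed union of conjunctive queries tractable, where queries may also use unconstrained relations.

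Finally, given only a bound on the treewidth, we obtain fixed-parameter tractability in combined complexity for all classes of monotonic queries and anti-monotonic constraints that can be evaluated in polynomial time.

## 1 Introduction

Stored data often violates its integrity constraints, and there is rarely a single correct way to clean it. The framework of Arenas, Bertossi and Chomicki [3] therefore keeps all options open. For the constraints considered here, a *repair* is a maximal consistent subset of the database. *Consistent query answering* (CQA) asks whether a query holds in every repair, and its counting version asks in how many repairs it holds.

Both problems are intractable for simple fixed queries. For self-join-free conjunctive queries, the tractable cases are known for deciding under primary keys [15], and for counting under primary keys [20] and FDs [4]. Hannula [14] has recently studied how the structure of the query governs combined complexity.

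One can instead exploit the structure of the conflicts in the data [6]. Two classes of FD sets stand out in this line of work. Those with a *chain* of left-hand sides are the tractable cases for counting all repairs [18]. A larger class, which we call *reducible*, consists of the tractable cases for finding a largest repair [17].

Hankala et al. [13] combine conflicts and minimal query solutions into one *solution-conflict hypergraph*. Their main theorem [13, Theorem 4.10] concerns a fixed monotonic query and fixed anti-monotonic constraints. Given a tree decomposition with bags of size $k$, it counts the repairs satisfying the query in $O(3^{2k})$ steps per tree edge.

Bag size is a demanding measure. If $m$ facts share a key value, then some bag contains all of them, although a repair uses at most one. In graph algorithms, this defect is addressed by the *tree-independence number* [10, 25], which measures a bag by its largest independent set. Bounding it makes the search for a *maximum* independent set tractable, and deciding CQA under primary keys is a problem of that kind [13, Theorem 4.2]. In general, however, repairs are *maximal* independent sets. Counting these is #P-complete even if every bag is a clique [21].

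**Our Contributions.** We strengthen the theorem of [13] in three ways.

1. *Running time.* The base 9 drops to 3 in general, and to 2 for chains. Under the primal pathwidth SETH, base 3 is optimal for every FD set that is not a chain. Base 2 is optimal for every chain that needs a nonempty left-hand side.
2. *Width.* We define the *consistency width* and the smaller *independence width*. Each is at most the treewidth plus one, and both can be bounded when even the clique-width is not. Our main result (Theorem 5.5) states that, unless $\mathrm P=\mathrm{NP}$, bounded consistency width gives tractability exactly for the reducible FD sets, and bounded independence width does so exactly for the chains.
3. *Combined complexity.* The hypergraph is used only for data complexity in [13], because of the cost of constructing it. Given a bound $k$ on its treewidth, we construct it with $2^{O(k\log k)}n^{O(1)}$ evaluations of the query and the constraints. The factor $2^{\Omega(k\log k)}$ is necessary for deterministic algorithms that access them only through evaluation.

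| Constraints | Given bags of size $k$ | Bounded consistency width | Bounded independence width |
|---|---|---|---|
| chain | $O^*(2^k)$ (T4.7) | FP (C4.12) | FP (C4.12) |
| reducible, not a chain | $O^*(3^k)$ (T3.1) | FP (C4.12) | coNP-hard (T5.3) |
| any other FD set | $O^*(3^k)$ (T3.1) | coNP-hard (T5.3) | coNP-hard (T5.3) |

*Table 1. Data complexity of counting for unions of conjunctive queries with inequality. Upper bounds hold for every query. Lower bounds hold for some query that uses one additional, unconstrained relation.*

The $3^k$ bound adapts a technique known for domination problems [23]. Tight bounds for counting maximal independent sets in arbitrary graphs appear in [11]. The other ideas we borrow are credited where they are used.

## 2 Preliminaries

### 2.1 Databases and queries

A database $\mathbf{db}$ is a set of $n\ge1$ facts. Throughout, the Boolean query $q$ is *monotonic* (preserved under supersets) and the constraint set $\Sigma$ is *anti-monotonic* (preserved under subsets). A set is *consistent* if it satisfies $\Sigma$.

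The problem $\mathrm{CERTAINTY}(\Sigma,q)$ asks whether all repairs of $\mathbf{db}$ satisfy $q$, and $\#\mathrm{CERTAINTY}(\Sigma,q)$ counts those that do. Outside Section 6, $\Sigma$ and $q$ are fixed and can be evaluated in polynomial time. We assume $\emptyset\models\Sigma$, as otherwise there are no repairs. We also assume $\emptyset\not\models q$, as otherwise the task is to count all repairs, which our algorithms do along the way.

We write BCQ for Boolean conjunctive queries, and $\mathrm{BUCQ}^{\ne}$ for their unions with inequality atoms allowed.

An FD $X\to Y$ over a relation $R$ requires that $R$-facts agreeing on the attributes $X$ also agree on $Y$. It is *trivial* if $Y\subseteq X$. The *closure* $X^+$ consists of the attributes $A$ for which $\Sigma$ implies $X\to A$. Two $R$-facts are consistent together exactly if the set of attributes on which they agree equals its closure. Otherwise they *conflict*. Under FDs, a set is consistent if and only if no two of its facts conflict.

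### 2.2 Parameterised complexity

A problem is *fixed-parameter tractable* in $k$ if it can be solved in time $O^*(f(k))$ for a computable $f$. Here $O^*$ hides factors polynomial in the input size. The *primal pathwidth SETH* of Lampis [16] states that there is no $\delta>0$ for which 3-SAT can be solved in time $O^*((2-\delta)^p)$, given a path decomposition of width $p$ of the formula's primal graph.

### 2.3 Hypergraphs and treewidth

A *conflict* is a minimal inconsistent subset of $\mathbf{db}$, and a *solution* is a minimal subset satisfying $q$. The *solution-conflict hypergraph* $\mathcal H$ has vertex set $\mathbf{db}$, and its hyperedges are the conflicts and the solutions [13]. A set is *independent* if it contains no hyperedge, that is, if it is consistent and falsifies $q$. The *primal graph* joins two facts if they share a hyperedge.

A *tree decomposition* is a tree $T$ with a bag $b_x\subseteq\mathbf{db}$ at each node $x$. Every hyperedge must lie in a bag, and the nodes containing any given fact must form a nonempty subtree. Consequently, every clique of the primal graph lies in a bag. The treewidth $\mathrm{tw}_{\mathcal H}$ is the least possible maximum bag size, minus one.

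All our algorithms end with the following standard dynamic programme.

**Lemma 2.1.** *Let each node $x$ of a tree have a set $V_x$ of variables with at most three values each, such that the nodes having any given variable are connected. Let $L_x$ be a list of at most $L$ distinct assignments to $V_x$, with weights $w_x\colon L_x\to\{-1,1\}$. Consider the global assignments $\sigma$ with $\sigma|_{V_x}\in L_x$ for all $x$. The sum of $\prod_xw_x(\sigma|_{V_x})$ over these assignments can be computed in time $L$ times a polynomial in the numbers of nodes and variables.*

*Proof.* Root the tree. For $\sigma\in L_x$, let
$$F_x(\sigma)=w_x(\sigma)\prod_y\sum_{\sigma'}F_y(\sigma'),$$
where $y$ ranges over the children of $x$, and $\sigma'\in L_y$ agrees with $\sigma$ on $V_x\cap V_y$. By connectivity and induction, $F_x(\sigma)$ is the total weight of the extensions of $\sigma$ to the subtree of $x$. The inner sums are obtained by sorting $L_y$. All numbers have polynomially many bits. Summing at the root gives the result. ∎

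## 3 Warm-up: Three States per Fact

**Theorem 3.1.** *Given a tree decomposition of $\mathcal H$ with bags of size at most $k$, $\#\mathrm{CERTAINTY}(\Sigma,q)$ can be solved in time $O^*(3^k)$. The algorithm accesses $\Sigma$ and $q$ only by evaluating them on subsets of bags.*

*Proof.* For consistent $S$, let $\mathrm{free}(S)$ be the set of facts $f\notin S$ such that $S\cup\{f\}$ is consistent. Then $S$ is a repair if and only if $\mathrm{free}(S)=\emptyset$. Hence the number of repairs falsifying $q$ is
$$\sum_{S\text{ independent}}\ \sum_{U\subseteq\mathrm{free}(S)}(-1)^{|U|}.$$

Every hyperedge lies in a bag. A pair of disjoint sets $S,U$ therefore occurs in this sum exactly if, for every bag $b$, the set $S\cap b$ is independent and $(S\cap b)\cup\{f\}$ is consistent for all $f\in U\cap b$.

Give each fact a variable saying whether it lies in $S$, in $U$, or in neither. Charge its sign to one bag containing it, and apply Lemma 2.1. A second run with the always-false query counts all repairs, and we subtract. ∎

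## 4 Decompositions with Large Bags

In Sections 4 and 5, $\Sigma$ is a set of FDs.

**Definition 4.1.** For a tree decomposition $T$ of $\mathcal H$, let $\mathrm{con}(T)$ be the largest size of a consistent subset of a bag. Let $\mathrm{ind}(T)$ be the largest size of an independent subset of a bag. Their minima over all $T$ are the *consistency width* $\mathrm{conw}$ and the *independence width* $\mathrm{indw}$.

Clearly $\mathrm{indw}\le\mathrm{conw}\le\mathrm{tw}_{\mathcal H}+1$.

**Example 4.2.** Let the first attribute of $R$ be its key, and let $q=\exists xy\,(R(0,x)\land R(1,y)\land E(x,y))$. Take the facts $R(0,i)$ and $R(1,i)$ for $1\le i\le m$, and any relation $E$ on $\{1,\dots,m\}$. One bag for all $R$-facts, with a leaf bag for each solution, shows that $\mathrm{conw}\le3$.

The treewidth, however, is at least $m-1$. On the $R$-facts, the primal graph consists of two cliques with arbitrary edges between them. Such graphs have unbounded clique-width as well. ◀

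We next recall the two classes of FD sets from [17, 18]. Write $\Sigma-Z$ for the result of deleting the attributes $Z$ from both sides of all FDs.

**Definition 4.3.** A *reduction step* on an FD set over one relation discards the trivial FDs and then passes to $\Sigma-Z$, where one of the following holds:

- **(R1)** $Z$ consists of one attribute that occurs in every left-hand side.
- **(R2)** $\emptyset\to Z$ is one of the FDs.
- **(R3)** $Z=X_1\cup X_2$ for distinct left-hand sides with $X_1^+=X_2^+$, and every left-hand side contains $X_1$ or $X_2$.

We call $\Sigma$ *reducible* if, for each relation, its FDs are equivalent to a set that reduction steps turn into a set of trivial FDs. We call $\Sigma$ a *chain* if, for each relation, its FDs are equivalent to a set whose left-hand sides are totally ordered by inclusion.

Every chain is reducible using only (R1) and (R2). Indeed, the least left-hand side is either empty or supplies a common attribute, and deleting attributes preserves the ordering.

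For example, primary keys form a chain. The set $\{A\to B,\,B\to A\}$ is reducible but not a chain.

**Definition 4.4.** A *matching tree* is a rooted tree whose nodes, called *parts*, carry nonempty sets of facts. We identify a part with its set when no confusion arises. The root is $\mathbf{db}$ and the leaves are singletons. The children of an inner part $D$ partition $D$, and they are the edges of a graph $G_D$ without isolated vertices. Facts in distinct children conflict if and only if these two edges share an endpoint.

We take the graphs $G_D$ to be vertex-disjoint. Looking at lowest common ancestors gives the following property.

> **(P)** For two disjoint parts, either every fact of the first conflicts with every fact of the second, or there are no conflicts between them.

The next lemma records the structure behind the algorithm of [17].

**Lemma 4.5.** *If $\Sigma$ is reducible, a matching tree can be computed in polynomial time. Its height $h$ is at most the maximum arity plus two. If $\Sigma$ is a chain, every $G_D$ can be taken to be a matching or a star.*

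*Proof.* First split $\mathbf{db}$ by relation name, using a matching. Then follow the reduction steps, maintaining that the facts of the current part agree on all deleted attributes. Their conflicts are thus described by the current FD set. In a step that deletes $Z$, group the facts by their values on $Z$.

Under (R1), different groups do not conflict, and we use a matching. Under (R2), they all conflict, and we use a star. Under (R3), view a group as an edge of a bipartite graph, joining its $X_1$-value to its $X_2$-value. Distinct groups with a common endpoint agree on one of $X_1,X_2$ and differ on the other, so they conflict. Groups without a common endpoint agree on no left-hand side, so they do not conflict.

When only trivial FDs remain, split into singletons using a matching. Each step deletes an attribute, which bounds the height. ∎

### 4.1 The Case of Chains

Suppose that every $G_D$ is a matching or a star. We define the *full cliques* of a part recursively.

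- A leaf is its own only full clique.
- If $G_D$ is a matching, a full clique of $D$ is a full clique of any one child.
- If $G_D$ is a star, a full clique of $D$ is a union of one full clique from each child.

The facts of a full clique conflict pairwise. The following lemma is the classical clique–kernel property of cographs [7].

**Lemma 4.6.** *A consistent set $S\subseteq D$ is a repair of the part $D$ if and only if it meets every full clique of $D$.*

*Proof.* We use induction. The claim is clear for leaves and for $S=\emptyset$. If $G_D$ is a matching, each of the two conditions holds for $S$ exactly if it holds for $S\cap C$ in every child $C$. If $G_D$ is a star, a nonempty consistent $S$ lies in a single child $C$. Each condition then holds in $D$ exactly if it holds in $C$. ∎

**Theorem 4.7.** *Let $\Sigma$ be a chain. Given a tree decomposition $T$ of $\mathcal H$ in which each bag has at most $N$ independent subsets, $\#\mathrm{CERTAINTY}(\Sigma,q)$ can be solved in time $O^*(N)$. For bags of size at most $k$, one can take $N=\min\{2^k,(n+1)^{\mathrm{ind}(T)}\}$.*

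*Proof.* Every full clique of $\mathbf{db}$ lies in a bag. By Lemma 4.6, a set $S$ is therefore a repair falsifying $q$ if and only if, for each bag $b$, the set $S\cap b$ is independent and $b\setminus S$ contains no full clique of $\mathbf{db}$.

Independence is preserved under subsets, so backtracking lists the independent subsets of $b$ in time $O^*(N)$. To test whether a set contains a full clique, evaluate the matching tree with a disjunction at each matching and a conjunction at each star. Lemma 2.1 now counts the falsifying repairs.

The number of all repairs is obtained by multiplying at matchings and adding at stars, as in [18]. Subtraction gives the answer. ∎

### 4.2 Generalisation to Reducible Sets

With (R3), maximality can no longer be checked inside the bags. Nor can we record which facts of a bag are blocked from outside, as in [13], since there may be exponentially many possibilities. We track information about the vertices of the graphs $G_D$ instead.

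Fix a consistent set $S$. A part is *active* if it meets $S$. A vertex $u$ of $G_D$ is *exposed* if $D$ is active but no edge at $u$ is active.

**Lemma 4.8.** *A consistent set $S$ is a repair if and only if the root is active and no edge of any $G_D$ has two exposed endpoints.*

*Proof.* The empty set is not a repair, so assume $S\neq\emptyset$. Suppose that some $f\notin S$ can be added to $S$. Let $D$ be the lowest active part containing $f$, and let $C$ be its child containing $f$. Then $C$ is inactive. So is every edge adjacent to $C$, because its facts conflict with $f$. Hence both endpoints of $C$ are exposed.

Conversely, let the edge $C$ of $G_D$ have two exposed endpoints, and take $f\in C$. Then $f\notin S$, and $f$ conflicts with no fact of $S\cap D$. Since $D$ is active, (P) shows that $f$ conflicts with no fact of $S\setminus D$ either. Thus $f$ can be added. ∎

We now prepare the given decomposition $T$. For each vertex $u$ of each $G_D$, choose one fact from every edge at $u$. These facts conflict pairwise, so they lie in a common bag. Attach to its node a new leaf $x_u$ with the same bag. Then split nodes, copying their bags, until $T$ has maximum degree at most three.

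For a part $D$, let $T_D$ be the smallest subtree containing all nodes whose bags meet $D$. If $C=uv$ is an edge of $G_D$, then
$$x_u,x_v\in T_C\subseteq T_D. \tag{1}$$

We use three kinds of Boolean variables.

- The variable $a_D$ is present at the nodes of $T_D$. It says that $D$ is active.
- The variable $z_u$ is present at $x_u$. It says that $u$ is exposed.
- For every vertex $u$ and every edge $e$ of $T$, the variable $m_{u,e}$ is present at both ends of $e$. Its intended value is

$$m_{u,e}=\bigvee\{z_v : v\text{ is a neighbour of }u,\text{ and }e\text{ lies on the path from }x_u\text{ to }x_v\}. \tag{2}$$

An assignment determines the set $S$ of facts whose leaf parts have $a$-value 1. We impose the following constraints, each of which involves only variables present at a single node.

- **(C1)** The root has $a$-value 1, and $S\cap b$ is independent for every bag $b$.
- **(C2)** For each vertex $u$ of $G_D$, we have $a_D=z_u+\sum_Ca_C$, where $C$ ranges over the edges at $u$.
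- **(C3)** Let $x\ne x_u$, and let $e$ lead from $x$ towards $x_u$. Then $m_{u,e}$ is the disjunction of the $m_{u,e'}$ for the other edges $e'$ at $x$, together with $z_v$ if $x=x_v$ for a neighbour $v$ of $u$.
- **(C4)** If $e$ is the edge at the leaf $x_u$, then $z_u$ and $m_{u,e}$ are not both 1.

**Lemma 4.9.** *The assignments satisfying (C1)–(C4) correspond bijectively to the repairs falsifying $q$.*

*Proof.* By induction towards $x_u$, (C3) is equivalent to (2). Given (2), constraint (C4) says that no edge $uv$ has $z_u=z_v=1$.

For a falsifying repair, at most one edge at each vertex is active. By Lemma 4.8, the intended values therefore satisfy all constraints.

Conversely, take a satisfying assignment. By (C2), $a_C=1$ for a child $C$ of $D$ implies $a_D=1$. If $a_D=1$ for an inner part $D$, choose any edge of $G_D$. One of its endpoints has $z$-value 0, so (C2) gives a child $C$ with $a_C=1$. By induction, $a_D=1$ exactly if $D$ meets $S$. Hence all variables have their intended values. By (C1) and Lemma 4.8, $S$ is a falsifying repair. ∎

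A node may have many variables, but they take few joint values. This is the key lemma, and we prove it in Appendix A.

**Lemma 4.10.** *Let $\kappa=\mathrm{con}(T)$. For each node $x$, one can generate a list of at most*
$$(n+1)^\kappa\,(h+1)^\kappa\,2^{8h\kappa}$$
*assignments to the variables at $x$ that contains the restriction of every assignment satisfying (C1)–(C4). The time needed is this bound times a polynomial.*

**Theorem 4.11.** *Let $\Sigma$ be reducible. Given a tree decomposition $T$ of $\mathcal H$ with $\mathrm{con}(T)=\kappa$, $\#\mathrm{CERTAINTY}(\Sigma,q)$ can be solved in time $O^*(2^{O(\kappa)}n^\kappa)$.*

*Proof.* From each list of Lemma 4.10, remove duplicates and the assignments that violate a constraint at that node. By Lemmas 2.1 and 4.9, we obtain the number of falsifying repairs. A second run with the always-false query counts all repairs. The height $h$ is a constant. ∎

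For standard queries, the decomposition need not be supplied.

**Corollary 4.12.** *Fix $q\in\mathrm{BUCQ}^{\ne}$ and $w\ge1$. Both $\mathrm{CERTAINTY}(\Sigma,q)$ and $\#\mathrm{CERTAINTY}(\Sigma,q)$ can be solved in polynomial time*

1. *on databases with $\mathrm{indw}\le w$, if $\Sigma$ is a chain;*
2. *on databases with $\mathrm{conw}\le w$, if $\Sigma$ is reducible.*

*Proof.* Hyperedges have bounded size, so $\mathcal H$ can be built in polynomial time. Call a set of pairwise nonadjacent vertices of a graph *stable*. Dallard et al. [9] prove the following. If an $n$-vertex graph has a tree decomposition in which all stable subsets of bags have size at most $w$, then one with bound $8w$ can be found in time $2^{O(w^2)}n^{O(w)}$.

For (1), let $Z$ be the set of facts that satisfy $q$ on their own, and let $G$ be the primal graph minus $Z$. Stable sets of $G$ are independent in $\mathcal H$, so the cited algorithm applies to $G$. Adding $Z$ to all bags of its output gives a tree decomposition $T$ of $\mathcal H$.

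Let $Y$ be an independent subset of a bag of $T$. It avoids $Z$ and has no stable subset of size $8w+1$. It also contains no clique of size $w+1$, since such a clique would be an independent subset of a bag in every decomposition. Ramsey's theorem gives $|Y|<\binom{9w}{w}$, and Theorem 4.7 applies.

For (2), repeat the argument with $Z=\emptyset$ and with "consistent" in place of "independent", and apply Theorem 4.11. Both algorithms also count the falsifying repairs, so they solve the decision problem. ∎

## 5 Lower Bounds

A *switch* is a pair of conflicting facts. A *wire* consists of five facts whose conflicts form the path
$$\bar l - l - f - r - \bar r .$$
We call $f$ its *middle fact*. A wire has four repairs: $\{l,\bar r\}$, $\{\bar l,f,\bar r\}$, $\{\bar l,r\}$ and $\{l,r\}$.

We use the following result, which Livshits, Kimelfeld and Roy establish for the hardness side of their dichotomy.

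**Proposition 5.1 ([17]).** *Suppose that the FDs of $\Sigma$ over $R$ are not reducible. Then, for one of the sets*
$$\begin{aligned}\Delta_1&=\{A\to C,\ B\to C\}, & \Delta_2&=\{A\to B,\ B\to C\},\\ \Delta_3&=\{AB\to C,\ C\to B\}, & \Delta_4&=\{AB\to C,\ AC\to B,\ BC\to A\},\end{aligned}$$
*there is a polynomial-time injection from facts over $(A,B,C)$ to $R$-facts such that two facts conflict under $\Delta_i$ exactly if their images conflict under $\Sigma$.*

**Lemma 5.2.** *For a suitable relation $R$, the following can be built from $R$-facts in polynomial time, with no conflicts other than those stated.*

1. *If $\Sigma$ is not equivalent to a set of FDs with empty left-hand sides: any number of switches.*
2. *If $\Sigma$ is not a chain: any number of switches and wires. Moreover, a fixed one-atom BCQ $q_{\mathrm{mid}}$ is satisfied by exactly the middle facts.*
3. *If $\Sigma$ is not reducible: any number of wires whose middle facts conflict pairwise.*

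*Proof.* Each gadget uses private constants $c,c_1,\dots,c_4$. Rewrite $\Sigma$ so that every FD has the form $X\to A$, with $A\notin X$ and $A\notin Y^+$ for all $Y\subsetneq X$.

For (2), we follow [18]. There are FDs $X\to A$ and $X'\to A'$ over some $R$ with $X,X'$ incomparable. Put $Z=(X\cap X')^+$. Then $A,A'\notin Z$, so $X\setminus Z$ and $X'\setminus Z$ are nonempty. They are also disjoint.

Let $\pi(a,b)$ be the fact with value $0$ on $Z$, value $a$ on $X\setminus Z$, value $b$ on $X'\setminus Z$, and value $\langle a,b\rangle$ elsewhere. If two pairs differ in both coordinates, their facts agree exactly on $Z$ and do not conflict. If they share only the first coordinate, their facts agree exactly on $Z\cup X$ and violate $X\to A$. The second coordinate is symmetric.

Thus $\pi(c,c_1),\pi(c,c_2)$ is a switch, and
$$\pi(c_3,c_1),\quad \pi(c,c_1),\quad \pi(c,c),\quad \pi(c_2,c),\quad \pi(c_2,c_4)$$
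is a wire. The query $q_{\mathrm{mid}}$ repeats one variable at an attribute of $X\setminus Z$ and an attribute of $X'\setminus Z$.

For (1), choose $X\to A$ with $X\ne\emptyset$, and use the same switches with $X'=\emptyset$.

For (3), apply Proposition 5.1 to the following facts. The constants 0 and 1 are shared between wires.

| | $\bar l$ | $l$ | $f$ | $r$ | $\bar r$ |
|---|---|---|---|---|---|
| $\Delta_1,\Delta_2$ | $(c_1,c_3,0)$ | $(c_1,c,1)$ | $(0,c,c)$ | $(c_2,c,1)$ | $(c_2,c_4,0)$ |
| $\Delta_3$ | $(c_1,1,c_3)$ | $(c_1,1,c)$ | $(0,0,c)$ | $(c_2,1,c)$ | $(c_2,1,c_4)$ |
| $\Delta_4$ | $(0,c_1,c_3)$ | $(0,c_1,c)$ | $(0,0,c)$ | $(c_2,0,c)$ | $(c_2,0,c_4)$ |

Within each row, exactly the consecutive facts conflict. Facts from different wires agree on a left-hand side only if both are middle facts, and then they conflict. ∎

Let $E$ be a new relation without constraints, and put
$$q_R=\exists\vec x\,\vec y\,\vec z\ \big(R(\vec x)\land R(\vec y)\land R(\vec z)\land E(\vec x,\vec y,\vec z)\big).$$
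To *forbid* a set of one to three $R$-facts, we add an $E$-fact listing their tuples, with repetitions if necessary. All $E$-facts belong to every repair. Hence a repair falsifies $q_R$ exactly if it contains no forbidden set. Each solution consists of a forbidden set and its $E$-fact.

**Theorem 5.3.** *In each of the following cases, $\mathrm{CERTAINTY}(\Sigma,q)$ is coNP-hard, and so is $\#\mathrm{CERTAINTY}(\Sigma,q)$ under Turing reductions.*

1. *$\Sigma$ is not a chain, $q=q_R\lor q_{\mathrm{mid}}$, and a decomposition with $\mathrm{ind}(T)\le4$ is given.*
2. *$\Sigma$ is not reducible, $q=q_R$, and a decomposition with $\mathrm{con}(T)\le4$ is given.*

*Proof.* Satisfiability is NP-complete for CNF formulas with at most three literals per clause and at most three occurrences per variable [22]. Given such a formula, create a wire for each literal occurrence $o$, using Lemma 5.2(2) in case (1) and Lemma 5.2(3) in case (2).

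Forbid $\{l_o,l_{o'}\}$ whenever $o$ and $o'$ are complementary. For each clause, forbid the set of all $r_o$ with $o$ in that clause. In case (2), also forbid each $\{f_o\}$.

In both cases, a falsifying repair contains no middle fact. By maximality, it contains $l_o$ or $r_o$ for every $o$. Thus every clause has an occurrence $o$ with $l_o$ in the repair. No two such occurrences are complementary, so the formula is satisfiable.

Conversely, given a satisfying assignment, choose $\{l_o,\bar r_o\}$ for true occurrences and $\{\bar l_o,r_o\}$ for false ones. Together with the $E$-facts, this is a falsifying repair.

For the decomposition, take the set $F$ of middle facts as a central bag. For each variable, attach a bag consisting of $F$ and the facts $l_o,\bar l_o$ of its occurrences. For each clause, do the same with the facts $r_o,\bar r_o$. Each forbidden set lies in one of these bags, and we attach its solution there as a leaf bag of size at most four. Every other bag consists of $F$ and at most three conflicting pairs. In case (1), an independent set avoids $F$. In case (2), a consistent set contains at most one fact of $F$. This proves the width bounds.

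Finally, with $m$ wires the total number of repairs is $4^m$ in case (1) and $3^m+m4^{m-1}$ in case (2). Counting the satisfying repairs therefore decides these instances. ∎

The same gadgets show that the bases in Theorems 3.1 and 4.7 are optimal. The proof is in Appendix B.

**Theorem 5.4.** *Let $c=3$ if $\Sigma$ is not a chain. Let $c=2$ if $\Sigma$ is a chain that is not equivalent to a set of FDs with empty left-hand sides. Suppose that, for some $0<\varepsilon<1$, $\mathrm{CERTAINTY}(\Sigma,q_R)$ or its counting version can be solved in time $O^*((c-\varepsilon)^k)$, given a path decomposition of $\mathcal H$ with bags of size at most $k$. Then the primal pathwidth SETH fails.*

We can now state the main result. Say that a width measure *suffices for* $\Sigma$ if, for every fixed $w$ and every fixed $q\in\mathrm{BUCQ}^{\ne}$, the problem $\#\mathrm{CERTAINTY}(\Sigma,q)$ can be solved in polynomial time on databases of width at most $w$. The query may use relations not mentioned in $\Sigma$.

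**Theorem 5.5.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\Sigma$ be a set of FDs.*

1. *If $\Sigma$ is a chain, then independence width and consistency width both suffice.*
2. *If $\Sigma$ is reducible but not a chain, then consistency width suffices and independence width does not.*
3. *If $\Sigma$ is not reducible, then neither suffices.*

*The same classification holds for the decision problem.*

*Proof.* Combine Corollary 4.12 and Theorem 5.3, recalling that every chain is reducible. ∎

The degree of the polynomial must grow with the width unless $\mathrm{FPT}=\mathrm W[1]$, even for one primary key. To see this, take an instance of Multicoloured Independent Set with $w\ge3$ colours. Create a fact $R(i,v)$, keyed on $i$, for each vertex $v$ of colour $i$, and forbid the adjacent pairs. The repairs falsifying $q_R$ are the multicoloured independent sets, and $\mathrm{conw}\le w$ as in Example 4.2.

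## 6 Combined Complexity

We return to arbitrary monotonic queries and anti-monotonic constraints. They are now available only through subroutines that evaluate them on subsets of $\mathbf{db}$. Testing all candidate hyperedges of size at most $k$ would take about $n^k$ calls.

Constructing $\mathcal H$ in this model amounts to learning a hidden hypergraph [1, 2]. From that literature we take the idea of testing sets that contain no known hyperedge, and the hidden-transversal lower bound. Bounded treewidth lets us remove $k$ from the exponent of $n$.

We need the following result of Chitnis et al. [5]. For an $n$-element set and positive integers $a\le b$, one can construct in time $2^{O(a\log(a+b))}n^{O(1)}$ a family $\mathcal S$ of subsets with this property: for all disjoint $X,Y$ with $|X|\le a$ and $|Y|\le b$, some $S\in\mathcal S$ contains $X$ and avoids $Y$.

**Theorem 6.1.** *Given $\mathbf{db}$ and an integer $k\ge2$ with the promise that $\mathrm{tw}_{\mathcal H}<k$, one can deterministically construct $\mathcal H$ and count the repairs satisfying $q$ using $2^{O(k\log k)}n^{O(1)}$ steps and subroutine calls. Every deterministic algorithm for this counting problem makes at least $k^k$ calls on some instance with $k^2$ facts.*

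*Proof.* We describe how to find all solutions. The conflicts are found in the same way, since inconsistency is monotonic. Construct $\mathcal S$ with $a=k$ and $b=k^2$.

Let $\mathcal F$ be the set of solutions found so far. Its primal graph has treewidth below $k$. By repeatedly removing a vertex of minimum degree, we can therefore order the facts so that each has fewer than $k$ earlier neighbours in this graph.

For $S\in\mathcal S$, obtain $S^-$ by simultaneously deleting the last fact of every member of $\mathcal F$ contained in $S$. Then $S^-$ contains no member of $\mathcal F$. If some $S^-$ satisfies $q$, shrink it with at most $n$ calls to a new solution, add this to $\mathcal F$, and repeat. Otherwise stop.

We claim that the procedure does not stop while a solution $e\notin\mathcal F$ remains. We have $|e|\le k$. Let $Y$ consist of the facts outside $e$ that are earlier neighbours of facts in $e$. Then $|Y|\le k^2$, so some $S\in\mathcal S$ contains $e$ and avoids $Y$.

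Suppose that a fact of $e$ is deleted as the last fact of some $e'\in\mathcal F$. Then $e'\subseteq(e\cup Y)\cap S=e$, which is impossible for distinct minimal sets. Hence $e\subseteq S^-$, and $S^-$ satisfies $q$. This proves the claim.

In the final ordering, every solution consists of its last fact and some earlier neighbours of that fact. So there are at most $2^kn$ rounds. Once $\mathcal H$ is known, compute a decomposition of width $O(k)$ in time $2^{O(k)}n^{O(1)}$ [8, Theorem 7.18], and apply Theorem 3.1.

For the lower bound, take a primary key and $k$ blocks, each consisting of $k$ facts with a common key value. Let $q_0$ say that the key is violated. For each of the $k^k$ repairs $S$, let $q_S$ say that the key is violated or that all facts of $S$ are present. Using the blocks and $S$ as bags shows that all these instances have treewidth below $k$.

Among the subsets of $\mathbf{db}$, the queries $q_0$ and $q_S$ differ only on $S$. The correct answers are 0 and 1, respectively. An algorithm running on $q_0$ must therefore test every repair. ∎

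**Corollary 6.2.** *Let $\mathcal C$ be a class of anti-monotonic constraints and $\mathcal Q$ a class of monotonic queries, both evaluable in polynomial time in combined complexity. With the constraints and the query as part of the input, $\#\mathrm{CERTAINTY}(\mathcal C,\mathcal Q)$ is fixed-parameter tractable in a supplied upper bound on $\mathrm{tw}_{\mathcal H}$.*

The sizes of the query and the constraints are not parameters here. The corollary covers arbitrary FDs, regular path queries, unions of BCQs of bounded hypertree width [12] with self-joins allowed, and the denial constraints that negate such BCQs. Some assumption on evaluation is needed, because evaluating BCQs on the six facts of a symmetric triangle already expresses 3-colourability.

## 7 Conclusion

For every FD set, we have determined the optimal base for bounded bag size under the primal pathwidth SETH. Assuming $\mathrm P\ne\mathrm{NP}$, we have also determined which of two smaller widths can replace treewidth. The two boundaries coincide with those known for counting all repairs and for finding a largest repair.

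Several questions remain open. Our hard queries have self-joins and an auxiliary relation, so a classification of individual pairs $(\Sigma,q)$ may reveal further tractable cases. We also do not know the corresponding width classification for denial constraints.

## References

1. H. Abasi, N. H. Bshouty, H. Mazzawi. On exact learning monotone DNF from membership queries. ALT 2014.
2. D. Angluin, J. Chen. Learning a hidden hypergraph. *J. Mach. Learn. Res.*, 2006.
3. M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. PODS 1999.
4. M. Calautti, E. Livshits, A. Pieris, M. Schneider. Counting database repairs entailing a query: the case of functional dependencies. PODS 2022.
5. R. Chitnis, M. Cygan, M. Hajiaghayi, M. Pilipczuk, M. Pilipczuk. Designing FPT algorithms for cut problems using randomized contractions. *SIAM J. Comput.*, 2016.
6. J. Chomicki, J. Marcinkowski. Minimal-change integrity maintenance using tuple deletions. *Inf. Comput.*, 2005.
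7. D. G. Corneil, H. Lerchs, L. Stewart Burlingham. Complement reducible graphs. *Discrete Appl. Math.*, 1981.
8. M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
9. C. Dallard, F. V. Fomin, P. A. Golovach, T. Korhonen, M. Milanič. Computing tree decompositions with small independence number. ICALP 2024.
10. C. Dallard, M. Milanič, K. Štorgel. Treewidth versus clique number. II. Tree-independence number. *J. Combin. Theory Ser. B*, 2024.
11. J. Focke et al. Tight complexity bounds for counting generalized dominating sets in bounded-treewidth graphs. SODA 2023.
12. G. Gottlob, N. Leone, F. Scarcello. Hypertree decompositions and tractable queries. *J. Comput. Syst. Sci.*, 2002.
13. T. Hankala, M. Hannula, Y. Mahmood, A. Meier. Parameterised complexity of consistent query answering via graph representations. arXiv:2412.08324, 2024.
14. M. Hannula. Getting to the root: a combined complexity perspective on consistent query answering. arXiv:2608.03477, 2026.
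15. P. Koutris, J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Trans. Database Syst.*, 2017.
16. M. Lampis. The primal pathwidth SETH. SODA 2025.
17. E. Livshits, B. Kimelfeld, S. Roy. Computing optimal repairs for functional dependencies. *ACM Trans. Database Syst.*, 2020.
18. E. Livshits, B. Kimelfeld, J. Wijsen. Counting subset repairs with functional dependencies. *J. Comput. Syst. Sci.*, 2021.
19. D. Lokshtanov, D. Marx, S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Trans. Algorithms*, 2018.
20. D. Maslowski, J. Wijsen. A dichotomy in the complexity of counting database repairs. *J. Comput. Syst. Sci.*, 2013.
21. Y. Okamoto, T. Uno, R. Uehara. Counting the number of independent sets in chordal graphs. *J. Discrete Algorithms*, 2008.
22. C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 1984.
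23. J. M. M. van Rooij, H. L. Bodlaender, P. Rossmanith. Dynamic programming on tree decompositions using generalised fast subset convolution. ESA 2009.
24. M. Vatshelle. *New Width Parameters of Graphs*. PhD thesis, University of Bergen, 2012.
25. N. Yolov. Minor-matching hypertree width. SODA 2018.

## A Reducible Sets: Proof of Lemma 4.10

Let $b=b_x$. By Lemma 4.9, a satisfying assignment consists of the intended values for some repair $S$. We reconstruct its restriction to $x$ from a few choices. The list is obtained by trying all of them.

Call a part $D$ *visible* if $D\cap b\ne\emptyset$. Call it *split* if $x\in T_D$ but $D\cap b=\emptyset$. The $a$-variables at $x$ are exactly those of the visible and split parts.

*Step 1: visible parts.* The parts that are both visible and active are closed under taking ancestors. They are therefore determined by the lowest ones among them. These lowest parts are pairwise disjoint and all meet $S$. By (P), there are no conflicts between them.

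Choosing a fact of $b$ from each of them gives a consistent subset of $b$, which has at most $\kappa$ elements. Each part is determined by its chosen fact and its depth. Thus at most $(n+1)^\kappa(h+1)^\kappa$ choices determine $a_D$ for all visible $D$. In particular, they determine $S\cap b$.

*Step 2: split parts.* Let $D$ be split. By the definition of $T_D$, it contains facts $f$ and $f'$ that occur in different components of $T-x$. Neither lies in $b$, so each occurs in only one component. By (P), a fact $g\notin D$ that conflicts with a fact of $D$ conflicts with both $f$ and $f'$. It shares a bag with each of them, so $g\in b$. We have shown:

> **(Q)** Every fact outside a split part $D$ that conflicts with a fact of $D$ lies in $b$.

If $D$ is active, then by (P) no fact of $S\setminus D$ conflicts with a fact of $D$. If $D$ is inactive, then some such fact exists, because $S$ is maximal. By (Q), the set $S\cap b$ therefore determines $a_D$.

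All $a$-variables at $x$ are now known. If $x=x_u$, then (C2) also determines $z_u$.

*Step 3: the variables $m_{u,e}$.* Let $e$ be incident with $x$. Suppose that $z_v$ occurs in the disjunction (2) for $m_{u,e}$. Let $C=uv$ be the corresponding edge, and let $D$ be its parent. By (1), we have $x\in T_C\subseteq T_D$, so $a_C$ and $a_D$ are known. There are three cases.

- **(a)** $D$ is inactive. Then $z_v=0$.
- **(b)** $C$ is split. By (Q), all other edges at $v$ are subsets of $b$. Their $a$-values are known, so (C2) determines $z_v$.
- **(c)** $C$ is visible and $D$ is active.

For case (c) we use a small vertex cover, as is done for maximum matching width [24]. In the disjoint union of the graphs $G_D$, compute a maximal matching $M$ among the visible edges with active parents. This set of edges is known from Step 1.

Two edges of $M$ at the same depth of the matching tree have no conflicts between them. If they have the same parent, this holds because $M$ is a matching. Otherwise their parents are disjoint and active, and (P) applies. Choosing a fact of $b$ from each edge of $M$ at one depth thus gives a consistent set. Hence there are at most $\kappa$ such edges per depth, and $|M|\le h\kappa$.

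For each endpoint $u$ of $M$, guess $z_u$, and guess $m_{u,e}$ for the at most three edges $e$ at $x$. This takes at most $8h\kappa$ bits.

Now let $u$ be any other vertex, and consider a term $z_v$ in (2). In cases (a) and (b), its value is known. In case (c), the maximality of $M$ makes $v$ an endpoint of $M$, so its value has been guessed. Hence $m_{u,e}$ is determined.

Multiplying the numbers of choices gives the stated bound. Each reconstruction takes polynomial time. ∎

## B Optimal Bases: Proof of Theorem 5.4

We encode groups of Boolean variables by words over $\{1,\dots,c\}$, following the grouping technique of [19].

*Channels.* For $c=3$, a *channel* is a wire, and we put $(g_1,g_2,g_3)=(l,f,r)$. Its *left side* is $\{\bar l,l,f\}$ and its *right side* is $\{f,r,\bar r\}$. For $c=2$, a channel is a switch $\{g_1,g_2\}$, with left side $\{g_1,g_2\}$ and right side $\{g_2\}$. In both cases:

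- Every repair of the channel contains some $g_a$.
- For each $a$, some repair contains $g_a$ and no other $g_{a'}$.
- Every conflict lies within one side, and the two sides share only $g_2$.

Lemma 5.2 provides any number of switches and channels without conflicts between them.

*The code.* Fix a large constant $t$, and put $\gamma=\lfloor\log_2(c^t/(ct))\rfloor$. Words in $\{1,\dots,c\}^t$ have at most $ct$ different digit sums. So there is a set $K$ of $2^\gamma$ words with the same sum. Distinct words of $K$ are incomparable in the coordinatewise order. Since $\gamma/t$ tends to $\log_2c$, we can choose $t$ such that $\gamma\ge1$ and
$$(c-\varepsilon)^{t/\gamma}<2. \tag{3}$$

*The database.* Let $\varphi$ be a 3-CNF formula with a path decomposition $B_1,\dots,B_s$ whose bags have size at most $p$. By repeating bags, assign each clause to a bag containing its variables, with at most one clause per bag.

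Colour the variables greedily with $p$ colours so that variables sharing a bag have different colours. Divide the colours into $d=\lceil p/\gamma\rceil$ groups of size at most $\gamma$. Let $B_{j,i}$ be the set of variables in $B_j$ whose colours belong to group $i$.

For each $j$ and each $v\in B_j$, create a switch $\{v_j^0,v_j^1\}$. A repair then determines an assignment $\beta_j$ to $B_j$. For the clause assigned to $B_j$, forbid the set of facts $v_j^a$ that falsifies it.

For each $j<s$ and $i\le d$, create a *bundle* $(j,i)$ of $t$ channels. Put $Y=B_{j,i}\cap B_{j+1,i}$, and fix an injection $\mathrm{code}\colon\{0,1\}^Y\to K$. For each $\beta\in\{0,1\}^Y$ and each $\ell\le t$, forbid the following sets, where $g_a$ refers to the $\ell$-th channel of the bundle:
$$\begin{aligned}&\{v_j^{\beta(v)}:v\in Y\}\cup\{g_a\}&&\text{for all }a<\mathrm{code}(\beta)_\ell,\\ &\{v_{j+1}^{\beta(v)}:v\in Y\}\cup\{g_a\}&&\text{for all }a>\mathrm{code}(\beta)_\ell.\end{aligned}$$
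Call these the *left* and *right tests* of the bundle. They use only the left and right sides of its channels, respectively.

A test may have more than three facts. In that case, write it as a disjoint union $P\cup Q$ with $|P|=2$, create a new switch $\{y^0,y^1\}$, and replace the test by $P\cup\{y^0\}$ and $Q\cup\{y^1\}$. The new switch can be set so that neither set is contained in the repair exactly if $P\cup Q$ is not contained in it. Repeat until all sets have size at most three.

*Correctness.* Consider a falsifying repair and a bundle $(j,i)$. The repair contains some $g_a$ of the $\ell$-th channel, and the tests force
$$\mathrm{code}(\beta_j|_Y)_\ell\le a\le\mathrm{code}(\beta_{j+1}|_Y)_\ell .$$
This holds for all $\ell$, so the two code words are equal. Hence $\beta_j$ and $\beta_{j+1}$ agree on their common variables. The assignments $\beta_j$ therefore combine into one that satisfies $\varphi$.

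Conversely, let $\beta$ satisfy $\varphi$, and set the variable switches accordingly. In the $\ell$-th channel of a bundle, choose a repair whose only $g$-fact has index $\mathrm{code}(\beta|_Y)_\ell$. No test is contained in the resulting set. It therefore extends to a falsifying repair.

*The decomposition.* Create a bag for each pair $(j,i)$, in lexicographic order. It contains the following, where they exist:

- the step-$j$ switches of the variables in $B_{j,i}$;
- the step-$j$ switches and the $E$-fact of the clause assigned to $B_j$;
- the left sides of bundle $(j,i)$, with the auxiliary switches and $E$-facts of its left tests;
- the right sides of bundle $(j-1,i)$, with the auxiliary switches and $E$-facts of its right tests;
- the facts $g_2$ of the bundles $(j,i')$ with $i'<i$, and of the bundles $(j-1,i')$ with $i'>i$.

Every conflict and every solution lies in a bag. A fact $g_2$ of bundle $(j,i)$ occurs exactly in the bags from $(j,i)$ to $(j+1,i)$. The facts in the second item occur in all bags with first coordinate $j$. Every other fact occurs in one bag. So this is a path decomposition.

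The first four items have constant size, since $t$ and $\gamma$ are constants. The bags therefore have size
$$k\le td+O(1)=tp/\gamma+O(1).$$

The construction takes polynomial time. By (3), a decision algorithm running in time $O^*((c-\varepsilon)^k)$ solves 3-SAT in time $O^*((2-\delta)^p)$ for some $\delta>0$. A counting algorithm does the same, because the total number of repairs is known: each switch contributes a factor 2 and each wire a factor 4. ∎
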